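\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\T}{^{\intercal}}

\title{Linear Regression using Heterogeneous and Corrupted Data Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data pooled from many sources arrive in batches of very different sizes. The sources belong to different sub-populations, and some are unreliable. Jain et al.~\cite{JSK} recover the regression vector of every sub-population that owns an $\alpha$ fraction of the batches, under unknown heavy-tailed input distributions, from $\tilde O(d/\alpha^2)$ batches of size two and a few medium batches. They ask what can be done when a $\beta$ fraction of the batches follow an arbitrary distribution. We show that the tail of the batch sizes decides the answer. We give a polynomial-time algorithm for general size profiles and every corruption level, together with lower bounds. (1) If sizes have a power-law tail of index $\gamma\le2$, then $\tilde O(d/\alpha)$ samples suffice for all $\beta\le\alpha$. This is optimal even for clean data and unlimited time. (2) If $\gamma>2$, then in high dimensions the sample complexity jumps to $\tilde\Theta(d/\alpha^\gamma)$, whether few batches are corrupted or nearly all. (3) With the two batch sizes of~\cite{JSK}, corruption forces a number of batches quadratic in $d$. The lower bounds in (2) and (3) are computational and rest on the low-degree conjecture.
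\end{abstract}

\section{Introduction}

A recommendation service sees a few ratings from most users and hundreds from some. Federated and crowd-sourced data sets look similar. No source supplies enough samples to fit its own model, so the learner has to discover which sources are alike and pool their batches.

Jain, Sen, Kong, Das and Orlitsky~\cite{JSK} solved this problem for linear regression in considerable generality. Each sub-population may have its own unknown input distribution, the regression vectors need not be separated, and there may be infinitely many other sub-populations with arbitrary input-output relations. One assumption is essential to their method: \emph{every} batch consists of i.i.d.\ samples. The two halves of a batch then have the same expected gradient, so no batch can cancel the signal of another.

Faulty or malicious sources violate this assumption. If all batches outside one sub-population are treated as corrupted, the task becomes list-decodable regression. There the known algorithms need many batches of size at least $1/\alpha$~\cite{DJKS}, or a number of batches superlinear in the dimension~\cite{DKKLP}. The open problem that closes~\cite{JSK} asks for a middle ground: robust algorithms for heterogeneous batches of which a fraction are corrupted.

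\subsection{Our Results}

We find that such a middle ground exists when the batch sizes have a long tail, and we give computational lower bounds against it when they do not. Let $\beta$ be the fraction of corrupted batches. The goal is a list of $\tilde O(1/\alpha)$ vectors that approximates, to a small fraction of the noise level, the regression vector of each sub-population owning an $\alpha$ fraction of the batches. The sizes have \emph{tail index} $\gamma>1$ if the fraction of batches of size about $n$ is of order $n^{-\gamma}$.

\begin{theorem}[Informal]
Let $d$ be large compared with $1/\alpha$ and $1/\beta$.
\begin{enumerate}
\item For $\gamma\le2$ and $\beta\le\alpha$, our algorithm succeeds in polynomial time with $\tilde O(d/\alpha)$ samples in total. Every estimator needs $\tilde\Omega(d/\alpha)$ samples, even on clean data. For $\beta>\alpha$ our bound grows by a factor $(\beta/\alpha)^{\gamma-1}$.
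\item For $\gamma>2$ and any $\beta\le1-\alpha$, it succeeds with $\tilde O(d/\alpha^\gamma)$ samples. Under the low-degree conjecture this is optimal in polynomial time for every $\beta>0$.
\item Given only pairs and a few medium batches, and $0<\beta\le\alpha$, the same conjecture implies that $\tilde\Omega(\beta^2d^2/\alpha^4)$ pairs are needed. At $\beta\approx\alpha^2$ this is $\tilde\Omega(d^2)$, and $\tilde O(d^2)$ pairs suffice.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Batch sizes & Clean data & $0<\beta\le\alpha$\\
\midrule
Tail index $1<\gamma\le2$ & $d/\alpha$ & $d/\alpha$\\
Tail index $\gamma>2$ & at most $d/\alpha^2$ \cite{JSK} & $d/\alpha^\gamma$ $(*)$\\
Pairs and a few medium batches & at most $d/\alpha^2$ \cite{JSK} & at least $\beta^2d^2/\alpha^4$ $(*)$\\
\bottomrule
\end{tabular}
\caption{Total samples for polynomial-time recovery, up to logarithmic factors. The lower bounds marked $(*)$ are conditional.}
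\end{table}

In the first regime each sub-population supplies only $\tilde O(d)$ samples, as it would if it were alone, and corrupted batches may be as numerous as its own. For $\gamma=2$ its data are, up to logarithmic factors, one batch of size $\sqrt d$, four of size $\sqrt d/2$, sixteen of size $\sqrt d/4$, and so on. Our formal results apply to arbitrary size profiles.

\subsection{Comparison to Prior Work}

Kong et al.~\cite{KSSKO} introduced the combination of many small and few medium batches. Their follow-up~\cite{KSKO} tolerates a small fraction of corrupted batches with a sample size linear in $d$, but assumes finitely many separated linear models sharing an isotropic Gaussian input. Su, Xu and Yang~\cite{SXY} allow unequal batch sizes and covariances. They do not consider corruption, and their initialization uses $\tilde\Omega(d/\alpha^2)$ batches.

For list-decodable regression, Das et al.~\cite{DJKS} use $\tilde O(d/\alpha^2)$ genuine batches of size $\tilde\Omega(1/\alpha)$. Diakonikolas et al.~\cite{DKKLP} lower the batch size to $\alpha^{-O(1/t)}$ with $d^{O(t)}$ batches, for isotropic inputs with certifiably bounded moments. Neither guarantee improves when most batches are honest members of other sub-populations.

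Quadratic barriers are known for robust covariance estimation~\cite{DKS17} and for robust regression with unknown covariance~\cite{DKS19,ABCS}. We borrow their idea of hiding a direction of low variance. For clustering clean Gaussian data, Even, Giraud and Verzelen~\cite{EGV} prove low-degree thresholds that correspond to our condition for a single large batch size.

\textbf{Our improvement over prior work.} (1) We handle any corruption level while keeping the distributional generality of~\cite{JSK}. (2) On long-tailed data we use a factor $1/\alpha$ fewer samples than their bound for clean data, and this is optimal. (3) At the list-decoding end we need only $\tilde O(d)$ genuine \emph{samples}, in batches of size $\tilde O(1/\alpha)$. (4) We give evidence that the linear sample size of~\cite{KSKO} cannot be kept once the input distributions are unknown.

Our corruption model is the one suggested in~\cite{JSK} and used in~\cite{DKKLP}: corrupted batches are arbitrary, but do not depend on the samples in honest batches.

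\subsection{Techniques and Organization}

We keep the outer loop of~\cite{JSK}: descent on clipped gradients, guided by a reference batch from the target sub-population. The gradient estimator is different.

Its basic step takes $m$ batches and projects onto the span of their average gradients. A corrupted batch can only add directions to this span, so it cannot remove signal. The span has dimension about $m$, which is low enough for $m$ batches to support a spectral filter. We halve the dimension repeatedly, each time rejecting the batches that are far from the reference. Target batches are kept, and the honest survivors have expected gradients with a small spread in every direction.

A small spread locates the target only if the target is a sizeable part of the set. The long tail provides this. The largest batches can be compared with the reference one at a time. Their survivors are cut up and mixed in comparable proportions with the next smaller batches, and so on down the sizes. We do not need to identify the corrupted batches. Those that survive dilute the honest ones by at most a factor $1+\beta/\alpha$.

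Section~\ref{sec:main} states the results, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:lb} describes the hard instance. The appendices contain the proofs.

\section{Problem Formulation and Main Results}\label{sec:main}

\subsection{Problem Formulation}

The batches form \emph{classes} $1,\dots,J$. Class $j$ has $N_j$ batches of $n_j=2^j$ samples in $\reals^d\times\reals$. Rounding sizes down to powers of two loses at most half the data. We assume that class $J$ is nonempty and that each nonempty class has $N_j\ge1/\alpha$. Empty classes are ignored. The sequence $(N_j)$ is the \emph{profile}.

An \emph{honest} batch consists of i.i.d.\ samples from one of $\cD_0,\dots,\cD_{k-1}$, where $k$ may be infinite, and honest batches are independent. At most $\beta N_j$ batches of class $j$ are \emph{corrupted}. They may depend on the distributions and on one another, but not on the honest samples. We condition on them and treat them as fixed. We assume $\alpha+\beta\le1$ and put
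\[
\rho:=1+\beta/\alpha\le1/\alpha .
\]

\subsection{Notation}

Vector norms are Euclidean and matrix norms are spectral. Let $S$ be the total number of samples, and let $\epsilon,\delta\in(0,1/4]$. With $M,\sigma,C,C_1$ as below, $K$ is an odd integer that is a sufficiently large constant multiple of $\log\frac{dS(1+M/\sigma)}{\epsilon\delta}$. The constant may depend on $C$ and $C_1$. We write $a\lesssim b$ or $a=\tilde O(b)$ for $a\le K^{O(1)}b$, with an absolute exponent. An event holds \emph{w.h.p.} if it fails with probability at most $(dS/\epsilon)^{O(1)}e^{-\Omega(K)}$. Our choice of $K$ makes the total probability of all such failures at most $\delta$.

\subsection{Data Distributions}

Every $\cD_i$ satisfies $\Sigma_i:=\E_{\cD_i}[xx\T]\preceq C_1I$. Let $\mathcal I$ be the set of indices $i$ that own at least $\alpha N_j$ honest batches in every class $j$ and satisfy the following conditions from~\cite{JSK}.
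\begin{enumerate}
\item (Inputs) $\Sigma_i\succeq I$, and $\E(u\cdot x)^4\le C(u\T\Sigma_iu)^2$ for all $u$.
\item (Outputs) $y=w_i\cdot x+\eta$, where $\|w_i\|\le M$ and the noise $\eta$ is symmetric, independent of $x$, and has variance at most $\sigma^2$.
\end{enumerate}
Nothing further is required of the other distributions. The algorithm knows $\alpha,\beta,M,\sigma,C,C_1$.

\subsection{Main Results}

\subsubsection{Estimating regression vectors}

At accuracy $\epsilon$, the effective size of a batch in class $j$ is $\nu_j:=\epsilon^2n_j$. Define
\begin{equation}\label{eq:F}
F(t):=\sum_{j:\,1/\alpha\le\nu_j\le t}\alpha^2N_j\nu_j^2\;+\;\frac t\rho\sum_{j:\,\nu_j>t}\alpha N_j\nu_j .
\end{equation}
The first sum measures what can be found spectrally below size $t$. The second measures the help available from larger batches. The profile \emph{supports dimension $d$} if
\[
F(t)\ge d\qquad\text{for all }t\text{ with }\rho\le t\le\max\{\rho,\sqrt d\}.
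\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for $\epsilon\le K^{-c}$. Let $0\in\mathcal I$, and let $b^*$ be an additional honest batch of $n_J$ samples from $\cD_0$. If the profile supports dimension $d$, then Algorithm~\ref{alg:main} runs in polynomial time and, with probability at least $1-\delta$, returns $\hat w$ with $\|\hat w-w_0\|\le K^c\epsilon\sigma$.
\end{theorem}

\begin{corollary}\label{cor:list}
Under the same conditions, but without $b^*$, a polynomial-time algorithm returns $O(\frac1\alpha\log\frac1{\alpha\delta})$ vectors. With probability at least $1-\delta$, every $w_i$ with $i\in\mathcal I$ is within $\tilde O(\epsilon\sigma)$ of one of them.
\end{corollary}

A new source can select its vector from this list by the procedure in Appendix~B of~\cite{JSK}.

Pairs do not appear in~\eqref{eq:F}. They become useful when there are quadratically many.

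\begin{theorem}\label{thm:pairs}
Let $\beta\le\alpha^2\epsilon^4$ and $\ell=\min\{k,\lceil1/(\alpha\epsilon^2)\rceil\}$. If $N_1\ge K^3\max\{d^2,\,d/(\alpha^2\epsilon^4)\}$, then the guarantees of Theorem~\ref{thm:main} and Corollary~\ref{cor:list} can be achieved whenever the profile supports dimension $\ell$.
\end{theorem}

Order $\sqrt\ell/\alpha$ medium batches of size of order $\sqrt\ell/\epsilon^2$, as in~\cite{JSK}, support dimension $\ell$.

\subsubsection{Lower bounds}

The lower bound involves $F$ and one extra term for the small batches:
\[
F^+(t):=F(t)+\sum_{j:\,\nu_j<1/\alpha,\ \nu_j\le t}\theta_j\,\alpha^2N_j\nu_j^2,
\qquad
\theta_j:=\min\Big\{1,\Big(\frac{\alpha\nu_jn_j}{\beta t}\Big)^2\Big\}.
\]
We set $\theta_j=1$ when $\beta=0$. For $\beta>0$ and $t=\sqrt d$, the factor $\theta_j$ decays as $1/d$.

For two distributions on data sets, let $\mathrm{Adv}_D=\sup_f\E_{\mathsf P_1}[f]/\sqrt{\E_{\mathsf P_0}[f^2]}$. Here $f$ ranges over polynomials of degree at most $D$ in the inputs $x$, whose coefficients may depend arbitrarily on the outputs $y$.

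\begin{theorem}\label{thm:lower}
Let $0\le\beta\le\alpha\le1/16$, $C=3$, $C_1=2$ and $M=\sigma=1$. Let $\lambda\ge1$ satisfy $\Lambda:=\lambda K^{11}\le d$. Suppose that $F^+(t)\le d$ for some $t\in[1,\sqrt d]$. Call an algorithm \emph{accurate} if on every instance with this profile, with probability at least $1-\delta$, it lists at most $e^K$ vectors that approximate each $w_i$, $i\in\mathcal I$, within $\epsilon/(8\sqrt\Lambda)$. There are distributions $\mathsf P_0,\mathsf P_1$ and an integer $1\le q\le\lceil d/t^2\rceil$ such that:
\begin{enumerate}
\item $\mathrm{Adv}_{\lambda q}\le1+O(1/K)$.
\item Using $2^q$ calls to an accurate algorithm, and polynomial time per call, one can distinguish $\mathsf P_0$ from $\mathsf P_1$ with error probability at most $2\delta$.
\end{enumerate}
Moreover, if $\beta=0$ and $t=1$, no accurate algorithm exists, whatever its running time.
\end{theorem}

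The theorem is unconditional. The low-degree conjecture~\cite{Hop,KWB} predicts that $\mathrm{Adv}_D=1+o(1)$ rules out tests running in time $\exp(D/\mathrm{polylog})$. If it holds for our pair $\mathsf P_0,\mathsf P_1$, then a polylogarithmic $\lambda$ shows that polynomial-time algorithms have error $\tilde\Omega(\epsilon\sigma)$. We call such bounds \emph{conditional}. The prediction fails for some other problems~\cite{JV}, so these bounds are evidence of hardness rather than proofs of it. The conditional bounds below use $t=\sqrt d$. Then $q=1$, and only the polynomial-time form of the conjecture is needed.

\subsubsection{Power laws and two batch sizes}

The profile with tail index $\gamma>1$ has $N_j=\lceil N2^{-\gamma j}\rceil$ for all $j\ge1$ with $2^{\gamma j}\le\alpha N$. It contains $\Theta_\gamma(N)$ samples.

\begin{corollary}\label{cor:power}
Let $\alpha\le1/16$ and $d\ge\max\{1/\alpha,K^{O(1)}\}$. The following hold for error $\epsilon\sigma$, up to logarithmic factors.
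\begin{enumerate}
\item If $\gamma\le2$, then $N=\rho^{\gamma-1}d/(\alpha\epsilon^{2\gamma})$ suffices in polynomial time. Every estimator needs $N\ge d/(\alpha\epsilon^{2\gamma})$, even for $\beta=0$.
\item If $\gamma>2$, then $N=d/(\alpha\epsilon^2)^\gamma$ suffices in polynomial time for every $\beta$. It is conditionally necessary whenever $\beta>0$ and $d\ge(\alpha\beta\epsilon)^{-c_\gamma}$, for a constant $c_\gamma$.
\item Let $0<\beta\le\alpha$. Suppose the data consist of pairs and one further class $j$, with $\nu_j\le\sqrt d$ and $\alpha^2N_j\nu_j^2\le d/2$. Then $\beta^2d^2/(\alpha^4\epsilon^8)$ pairs are conditionally necessary.
\end{enumerate}
\end{corollary}

\section{Algorithm for recovering regression vectors}\label{sec:alg}

We call $\cD_0$, and the honest batches drawn from it, the \emph{target}.

\textbf{Gradient Descent.} At the current estimate $w$, we replace each sample by the normalized clipped gradient
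\begin{equation}\label{eq:z}
z(x,y):=\frac{\mathrm{clip}_\kappa(x\cdot w-y)}{\kappa\sqrt{C_1}}\;x\;\mathbf 1\{\|x\|^2\le32CC_1d\},
\end{equation}
where $\mathrm{clip}_\kappa$ truncates to $[-\kappa,\kappa]$. In every honest batch $b$ we have $\E[zz\T]\preceq I$. Let $\mu_b$ be the mean of $z$ in that batch, and $\mu$ its mean under the target. Each step needs an estimate of $\mu$. The parameter $\Gamma=K^{O(1)}$ is fixed in Appendix~\ref{app:final}.

\begin{algorithm}[h]
\caption{\textsc{MainAlgorithm}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $w\gets0$, $R\gets M$
\WHILE{$R>8\Gamma\epsilon\sigma$}
\STATE $\kappa\gets12\sqrt{CC_1}\,(R+\sigma)$
\STATE $\hat\mu\gets\textsc{GradEst}$, applied to the vectors~\eqref{eq:z}
\STATE $w\gets w-\kappa\hat\mu/\sqrt{C_1}$ and $R\gets(1-\frac1{4C_1})R$
\ENDWHILE
\STATE Return $w$
\end{algorithmic}
\end{algorithm}

\textbf{Readings.} Let $Q$ be the least power of two with $Q\ge K^5$. We use only the classes with $\nu_j\ge\rho$, and for these $n_j\ge Q$. Arrange each batch, including $b^*$, in a table with $Q$ rows. A \emph{unit of size $n$} is a set of $n/Q$ columns of one table. In particular, a whole batch is a unit. A \emph{reading} of a unit is the average of $z$ over one of its rows.

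A subroutine call receives disjoint units and takes each new reading from a new row. Given the past, a reading of an honest unit $u$ of size at least $n$ has the mean $\mu_u$ of its batch and covariance at most $I/\tau$, where $\tau=n/Q$. Different readings are independent.

To form a \emph{central reading} under an orthogonal projection $P$, take $K$ readings, apply $P$, and keep the one whose median distance to the $K$ projected readings is smallest.

\textbf{Subspace Filtering.} The subroutine \textsc{Halve} rejects units that are far from the reference in the current subspace. This bounds the trace of a second-moment matrix, and hence the lower half of its spectrum. On that half of the subspace the survivors agree with the reference on average. We record the reference there and continue with the upper half.

\begin{algorithm}[h]
\caption{$\textsc{Halve}(X,P)$, for a set $X$ of units of size at least $n$}\label{alg:halve}
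\begin{algorithmic}[1]
\STATE $\hat\mu\gets0$, $\tau\gets n/Q$
\WHILE{$p:=\operatorname{rank}P>0$}
\STATE Take central readings under $P$: $z_u$ for $u\in X$, and $z_*$ for $b^*$
\STATE Reject, and remove from $X$, every $u$ with $\|z_u-z_*\|>12\sqrt{p/\tau}$
\STATE $A\gets\sum_{u\in X}(z_u-z_*)(z_u-z_*)\T$
\STATE $P'\gets$ projection onto the top $\lfloor p/2\rfloor$ eigenvectors of $A$ within the range of $P$
\STATE $\hat\mu\gets\hat\mu+(P-P')z_*$ and $P\gets P'$
\ENDWHILE
\STATE Return $\hat\mu$ and the rejected units
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
Let $|X|\le m$ and $\operatorname{rank}P=p$. W.h.p.\ $\textsc{Halve}(X,P)$ rejects no target unit, and every real vector $c$ supported on the honest survivors satisfies
\[
\Big\|\sum_uc_u(P\mu_u-\hat\mu)\Big\|^2\lesssim\frac{m+p}{n}\,\|c\|^2 .
\]
\end{lemma}

The subroutine $\textsc{Filter}(X)$ takes $K$ readings of each unit of $X$, lets $V$ be their span, and runs $\textsc{Halve}(X,P_V)$. Its guarantee holds in all of $\reals^d$, with $\sqrt{md}$ in place of $d$.

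\begin{lemma}\label{lem:filter}
Let $|X|\le m$. W.h.p.\ $\textsc{Filter}(X)$ rejects no target unit, and every $c$ supported on the honest survivors with $\sum_uc_u=0$ satisfies
\[
\Big\|\sum_uc_u\mu_u\Big\|^2\lesssim\frac{m+\sqrt{md}}{n}\,\|c\|^2 .
\]
\end{lemma}

Neither lemma restricts the number of corrupted units in $X$.

\textbf{Estimating the expected gradient.} \textsc{GradEst} keeps a pool $B_j$ for each class and works in \emph{sweeps}. Line~5 ties the pools of different classes together. Groups have a common maximum size, so a large pool cannot overwhelm a small one. We stop when no pool shrinks by more than half. At that point all the comparisons are informative simultaneously.

\begin{algorithm}[h]
\caption{\textsc{GradEst}}\label{alg:grad}
\begin{algorithmic}[1]
\STATE For each class with $\nu_j\ge\rho$: $B_j\gets$ all its batches, $s_j\gets\alpha N_j\nu_j$
\REPEAT
\STATE For each $j$ and $b\in B_j$, run $\textsc{Filter}(\{b,b^*\})$
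\STATE For each $j$, run $\textsc{Filter}(B_j)$, and obtain $\hat\mu_j$ from $\textsc{Halve}(B_j,I)$
\STATE For each $i>j$, cut the batches of $B_i$ into units of size $n_j$. Split these units, and separately $B_j$, into the fewest groups of at most $\lceil\rho\min\{s_i,s_j\}/\nu_j\rceil$ units. Run \textsc{Filter} on every union of one group of each kind
\STATE Delete every batch that had a unit rejected in some call of this sweep
\UNTIL{every pool has kept at least half of its batches in this sweep, or $K^2$ sweeps are done}
\STATE Return $\hat\mu_j$ for the class with the largest $s_j$
\end{algorithmic}
\end{algorithm}

All calls in a sweep start from the same pools and share the same $K^2$ new rows. Each call, considered alone, sees fresh readings, so a union bound covers them all. There are at most $K$ gradient steps, so $Q$ rows are enough.

\begin{theorem}\label{thm:grad}
If the profile supports dimension $d$, then w.h.p.\ \textsc{GradEst} returns $\hat\mu$ with $\|\hat\mu-\mu\|\lesssim\epsilon$.
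\end{theorem}

\section{Why small batches lose their value}\label{sec:lb}

In the hard instance, the target differs from pure noise only along a hidden unit vector $v$. Consider a batch with output vector $y\in\reals^n$, and let $\xi\in\reals^n$ hold the components of its inputs along $v$. Target batches add a multiple of $yy\T$ to the second moment of $\xi$. This is the signal used by the subspace estimator of~\cite{JSK}.

A few corrupted batches complete this term to a multiple of the identity. An honest sub-population whose inputs have slightly less variance along $v$ then cancels it. A variance cannot be negative, so the cancellation is possible only for $\nu_j$ up to about $1/\alpha$. This is the cutoff in~\eqref{eq:F}. After the cancellation the first three moments of the inputs carry no information about $v$, which leads to the exponent two.

Large batches do reveal information about $v$, so we leave them out of the testing problem. The reduction rebuilds them from $q$ auxiliary batches by trying all $2^q$ choices of their signs. Appendix~\ref{app:lower} gives the details.

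\section{Conclusion}

With long-tailed batch sizes, heterogeneous regression tolerates as many corrupted batches as a sub-population has genuine ones, at the optimal sample size. With lighter tails, and subject to the low-degree conjecture, a small amount of corruption costs as much as list decoding.

Three questions remain. We do not know whether the factor $\rho^{\gamma-1}$ is necessary when $\beta\gg\alpha$. For irregular profiles $F$ and $F^+$ can differ, and higher moments may close the gap. Finally, our proofs use fresh readings, and do not cover an adversary who inspects the honest samples.

\appendix

\section{Other related work}

\textbf{Trusted data and spectral filters.} Using a little trusted data to select among untrusted data is the semi-verified model of~\cite{CSV}. Treating the top and bottom eigenspaces separately in list-decodable mean estimation appears in~\cite{DKKLT}. Our central reading is the standard median selection rule, also used in~\cite{JSK}.

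\textbf{Power laws and enumeration.} The passage from large batches to small ones resembles bootstrap percolation on power-law graphs~\cite{AF}, where the variance of the degrees also marks a transition. Enumerating part of a hidden vector, and comparing the cost with a degree bound, is familiar from sparse PCA~\cite{DKWB}.

\section{Subspace Filtering}

We use the following form of the matrix Chernoff bound~\cite{Tro}. Suppose $Y_i$ are independent positive semidefinite $d'\times d'$ matrices with $\|Y_i\|\le B$. Then $\|\sum Y_i\|\le e^2\|\sum\E Y_i\|+KB$ with probability at least $1-d'e^{-K}$. Thus, for at most $mK$ independent vectors $e_i$ with $\E[e_ie_i\T]\preceq I/\tau$, and any fixed $p$, w.h.p.
\begin{equation}\label{eq:chernoff}
\Big\|\sum_ie_ie_i\T\,\mathbf 1\{\|e_i\|^2\le36p/\tau\}\Big\|\lesssim\frac{m+p}{\tau}.
\end{equation}
The bound passes to every subfamily of the vectors that meet the norm condition, however it is selected. For such a subfamily, $\|\sum c_ie_i\|^2\lesssim(m+p)\|c\|^2/\tau$ for all $c$.

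\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Let $P_i$ be the projection in iteration $i$ and $p_i$ its rank, and condition on the past. By Markov's inequality, a projected reading of an honest unit $u$ lies within $2\sqrt{p_i/\tau}$ of $P_i\mu_u$ with probability at least $3/4$. W.h.p.\ a majority of the $K$ readings do so, and each of those has median distance at most $4\sqrt{p_i/\tau}$. The central reading is therefore within $4\sqrt{p_i/\tau}$ of a majority of the readings. Two majorities intersect, so
\[
e_u:=z_u-P_i\mu_u\qquad\text{satisfies}\qquad\|e_u\|\le6\sqrt{p_i/\tau}.
\]
The same holds for $b^*$. Hence no target unit is rejected.

After the rejections, $\operatorname{Tr}A\le144mp_i/\tau$, whatever the corrupted readings are. So the eigenvalues of $A$ on the range of $\Pi_i:=P_i-P_{i+1}$ are at most $288m/\tau$. The ranges of the $\Pi_i$ are orthogonal and $\sum_i\Pi_i=P$. In particular $\Pi_i\hat\mu=\Pi_iz_*$, where $z_*$ is the reading from iteration $i$. For $c$ supported on the honest final survivors,
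\[
\Pi_i\sum_uc_u(P\mu_u-\hat\mu)=\Pi_i\sum_uc_u(z_u-z_*)-\Pi_i\sum_uc_ue_u .
\]
The first term has squared norm at most $288m\|c\|^2/\tau$. By~\eqref{eq:chernoff}, applied to the errors of all projected honest readings in this iteration, the second has squared norm $\lesssim(m+p)\|c\|^2/\tau$. Sum over the at most $K$ iterations and recall that $\tau=n/Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $W$ be the span of the means of the honest units of $X$, so that $\dim W\le m$. With probability at least $1/2$, the error $e$ of an honest reading satisfies both $\|e\|^2\le4d/\tau$ and $\|P_We\|^2\le4m/\tau$. So w.h.p.\ each honest unit has such a reading $\mu_u+e_u$ among those spanning $V$. This choice is made only in the analysis.

Apply~\eqref{eq:chernoff} to the errors, and again to their projections on $W$. W.h.p., for all unit vectors $c$ supported on honest units, the vector $e(c):=\sum_uc_ue_u$ satisfies
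\[
\|e(c)\|^2\lesssim(m+d)/n,\qquad\|P_We(c)\|^2\lesssim m/n .
\]
Now let $c$ be a unit vector as in the lemma, and put $h=\sum_uc_u\mu_u$. Since $\dim V\le mK$ and $\sum_uc_u=0$, Lemma~\ref{lem:halve} gives $\|P_Vh\|^2\lesssim m/n$. It also shows that no target unit is rejected. We have $h+e(c)\in V$ and $h\in W$, so
\[
\|h\|^2=\langle P_Vh,\,h+e(c)\rangle-\langle h,\,P_We(c)\rangle
\le\|P_Vh\|^2+\|P_Vh\|\,\|e(c)\|+\tfrac12\|h\|^2+\tfrac12\|P_We(c)\|^2 .
\]
Rearranging gives $\|h\|^2\lesssim(m+\sqrt{md})/n$.
\end{proof}

\section{Gradient Estimation}

Assume that the conclusions of Lemmas~\ref{lem:halve} and~\ref{lem:filter} hold in all of the polynomially many calls. No target batch is deleted, so no pool becomes empty. A pool can lose more than half of its batches at most $\log_2S$ times, and $J\log_2S+1<K^2$. Hence in the last sweep every pool keeps at least half of its batches.

Let $B_j$ denote the pool at the start of that sweep, and $T_j$ the honest batches that survive it. At most $\beta N_j$ survivors are corrupted, so
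\begin{equation}\label{eq:dilute}
|T_j|\ge\alpha N_j,\qquad|B_j|\le2(|T_j|+\beta N_j)\le2\rho|T_j| .
\end{equation}
For a nonempty set $T$ of honest units, let $\bar\mu(T)$ be the average of their means. Put $\bar\mu_j=\bar\mu(T_j)$.

\begin{lemma}\label{lem:links}
For all classes $i,j$ in use, with $\nu=\min\{\nu_i,\nu_j\}$ and $s=\min\{s_i,s_j\}$,
\begin{align}
\epsilon^{-2}\|\bar\mu_j-\mu\|^2&\lesssim\sqrt d/\nu_j,\label{eq:a}\\
\epsilon^{-2}\|\bar\mu_j-\mu\|^2&\lesssim1/(\alpha\nu_j)+\sqrt{d/(\alpha\nu_js_j)},\label{eq:b}\\
\epsilon^{-2}\|\bar\mu_i-\bar\mu_j\|^2&\lesssim\rho/\nu+\sqrt{\rho d/(\nu s)},\label{eq:c}\\
\epsilon^{-2}\|\hat\mu_j-\bar\mu_j\|^2&\lesssim\rho/\nu_j+d/s_j.\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
For each $b\in T_j$, Lemma~\ref{lem:filter} applied to $\{b,b^*\}$ gives $\|\mu_b-\mu\|^2\lesssim\sqrt d/n_j$. Averaging proves~\eqref{eq:a}.

Let $G\subseteq T_j$ be the target batches of class $j$, and let $c=\mathbf 1_G/|G|-\mathbf 1_{T_j}/|T_j|$. Then $\|c\|^2\le1/(\alpha N_j)$, and Lemma~\ref{lem:filter} applied to $B_j$ with $m=N_j$ proves~\eqref{eq:b}.

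For~\eqref{eq:d}, use Lemma~\ref{lem:halve} with $c=\mathbf 1_{T_j}/|T_j|$. The resulting bound is $(|B_j|+d)/(n_j|T_j|)$, and~\eqref{eq:dilute} applies.

For~\eqref{eq:c}, let $i>j$ and $m=\lceil\rho s/\nu\rceil$. Since $s\ge\nu$, we have $m\le2\rho s/\nu$. Let $U$ be the set of units cut from $T_i$, and let $U'=T_j$. Both contain at least $s/\nu$ units, and $\bar\mu(U)=\bar\mu_i$. The groups in line~5 divide them into nonempty parts $U_1,\dots,U_g$ and $U'_1,\dots,U'_{g'}$. By~\eqref{eq:dilute}, $g\le2\rho|U|/m+1$. Hence $g/|U|\le3\nu/s$, and likewise $g'/|U'|\le3\nu/s$. Every pair of parts survived a common call on at most $2m$ units. Convexity and Lemma~\ref{lem:filter} give
\begin{align*}
\|\bar\mu_i-\bar\mu_j\|^2
&\le\sum_{a,b}\frac{|U_a||U'_b|}{|U||U'|}\,\|\bar\mu(U_a)-\bar\mu(U'_b)\|^2
\lesssim\frac{m+\sqrt{md}}{n_j}\sum_{a,b}\frac{|U_a||U'_b|}{|U||U'|}\Big(\frac1{|U_a|}+\frac1{|U'_b|}\Big)\\
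&=\frac{m+\sqrt{md}}{n_j}\Big(\frac g{|U|}+\frac{g'}{|U'|}\Big)\le6\epsilon^2\,\frac{m+\sqrt{md}}s .
\end{align*}
Substituting $m\le2\rho s/\nu$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Call two vectors \emph{close} if their distance is $\lesssim\epsilon$. We join the output to $\mu$ by at most $J+2$ close pairs.

Every term of $F(\rho)$ equals $s_j$ for its class. For the first sum this is because a term can occur only when $\nu_j=\rho=1/\alpha$. So the class $j_1$ whose estimate is returned has $s_{j_1}\ge d/J$, and by~\eqref{eq:d} the output is close to $\bar\mu_{j_1}$.

Set $t_0=\rho$. We construct classes $j_1,j_2,\dots$, with $t_i:=\nu_{j_i}$, that satisfy
\begin{equation}\label{eq:inv}
t_i\ge t_{i-1},\qquad t_{i-1}s_{j_i}\ge\rho d/J .
\end{equation}
This holds for $i=1$. If $t_i>\sqrt d$, then $\bar\mu_{j_i}$ is close to $\mu$ by~\eqref{eq:a}, and we stop. Otherwise $F(t_i)\ge d$, so some class $j$ contributes at least $d/J$ to $F(t_i)$.

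Suppose $j$ is in the second sum. Then $\nu_j>t_i$ and $t_is_j\ge\rho d/J$. Put $j_{i+1}=j$, which preserves~\eqref{eq:inv}. Since also $t_is_{j_i}\ge\rho d/J$, inequality~\eqref{eq:c} shows that $\bar\mu_{j_i}$ and $\bar\mu_{j_{i+1}}$ are close. The size increases strictly, so this case occurs fewer than $J$ times.

Suppose $j$ is in the first sum. Then $1/\alpha\le\nu_j\le t_i$ and $\alpha\nu_js_j\ge d/J$, so $\bar\mu_j$ is close to $\mu$ by~\eqref{eq:b}. Because $t_0\le1/\alpha$, there is $1\le r\le i$ with $t_{r-1}\le\nu_j\le t_r$. By~\eqref{eq:inv}, $\nu_js_{j_r}\ge\rho d/J$. Also $\nu_js_j\ge d/(\alpha J)\ge\rho d/J$. By~\eqref{eq:c}, $\bar\mu_{j_r}$ is close to $\bar\mu_j$, and we stop.
\end{proof}

\section{Final Estimation Guarantees}\label{app:final}

\begin{lemma}\label{lem:clip}
If $\|w-w_0\|\le R$ and $\kappa=12\sqrt{CC_1}(R+\sigma)$, then $\kappa\sqrt{C_1}\,\mu=H(w-w_0)$ for a symmetric matrix $H$ with $\frac12I\preceq H\preceq C_1I$.
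\end{lemma}

\begin{proof}
The function $\psi(a)=\E_\eta\,\mathrm{clip}_\kappa(a-\eta)$ vanishes at $0$ by symmetry. It is Lipschitz, with derivative $\Pr(|a-\eta|<\kappa)$ almost everywhere. So $\psi(a)=a\,\chi(a)$ with $0\le\chi\le1$. For $|a|\le\kappa/2$ we have $\chi(a)\ge\Pr(|\eta|<\kappa/2)\ge35/36$. Put $a=x\cdot(w-w_0)$. The claimed identity holds with
\[
H=\E\big[\chi(a)\,\mathbf 1\{\|x\|^2\le32CC_1d\}\,xx\T\big]\preceq\Sigma_0 .
\]
Let $\mathcal E$ be the event that $|a|>\kappa/2$ or $\|x\|^2>32CC_1d$. Markov's inequality gives $\Pr(\mathcal E)\le1/(16C)$. By Cauchy--Schwarz and the fourth-moment condition, $\E[(u\cdot x)^2\mathbf 1_{\mathcal E}]\le u\T\Sigma_0u/4$. Hence $H\succeq\frac{35}{36}\cdot\frac34\Sigma_0\succeq\frac12I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each step reads new rows, so Theorem~\ref{thm:grad} applies given the current $w$. It yields $\kappa\sqrt{C_1}\|\hat\mu-\mu\|\le\Gamma\epsilon(R+\sigma)$ for a fixed $\Gamma=K^{O(1)}$. Choose $c\ge3$ with $K^c\ge8\Gamma$. While $R>8\Gamma\epsilon\sigma$, this error is at most $R/4$. If $\|w-w_0\|\le R$, then by Lemma~\ref{lem:clip} the next iterate has error at most
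\[
\|I-H/C_1\|\,R+\frac R{4C_1}\le\Big(1-\frac1{4C_1}\Big)R .
\]
So $\|w-w_0\|\le R$ throughout. The loop ends within $K$ steps, with $R\le K^c\epsilon\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:list}]
Cut each batch in use into two halves, and use the first halves as the data. Replacing $\epsilon^2$ by $2\epsilon^2$ leaves their effective sizes unchanged. Draw $\lceil\frac1\alpha\log\frac2{\alpha\delta}\rceil$ batches of class $J$ at random, and run Algorithm~\ref{alg:main} with the second half of each as the reference. Since $|\mathcal I|\le1/\alpha$, every $i\in\mathcal I$ is represented with probability at least $1-\delta/2$. Apply Theorem~\ref{thm:main} with failure probability $\alpha\delta/2$ to one reference for each $i$, increasing $c$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
We may assume $\ell<d$. We use the following result of~\cite{SCV}. Suppose a subset containing a $1-\zeta\ge3/4$ fraction of a set of points has empirical covariance at most $BI$. Then its mean can be found in polynomial time within $O(\sqrt{\zeta B})$.

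Assign the pairs at random to $K$ shares, one for each gradient step. W.h.p.\ each share has $N'\ge N_1/(2K)$ pairs, with target fraction at least $\alpha/4$ and corrupted fraction at most $4\alpha^2\epsilon^4$. For an honest pair $(z,z')$, the matrix $z(z')\T$, viewed as a vector, has second moment at most $I$ and squared norm $O(d^2)$. Since $N'\ge d^2$, the matrix Chernoff bound shows that the honest empirical second moment has norm $\lesssim1$. So we can estimate the honest average of $z(z')\T$ within $\tilde O(\alpha\epsilon^2)$ in Frobenius norm.

Let $A$ be the average of $\mu_b\mu_b\T$ over the honest pairs. Each matrix $z(z')\T$ has norm $O(d)$ and matrix variance at most $d$. By the matrix Bernstein inequality~\cite{Tro}, their average is w.h.p.\ within $\tilde O(\sqrt{d/N'})$ of $A$. After symmetrizing, our estimate therefore satisfies $\|\hat A-A\|\lesssim\alpha\epsilon^2$.

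We finish as in~\cite{JSK}. The matrix $A$ has trace at most $1$ and rank at most $k$, so its eigenvalue number $\ell+1$ is at most $\alpha\epsilon^2$. Let $P$ project onto the top $\ell$ eigenvectors of $\hat A$. For a unit vector $h$ with $Ph=0$, Weyl's inequality gives
\[
\tfrac\alpha4(h\cdot\mu)^2\le h\T Ah\le\alpha\epsilon^2+2\|\hat A-A\|.
\]
Thus $\|\mu-P\mu\|\lesssim\epsilon$. Run \textsc{GradEst}, which does not use the pairs, on the vectors $Pz$ in dimension $\ell$. This estimates $\mu$ within $\tilde O(\epsilon)$, and the two preceding proofs apply.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The testing problem}

Let $a=\epsilon/\sqrt\Lambda$, and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Under $\cD_\pm$ we draw $y\sim\cN(0,1)$ and then $x\sim\cN(\pm ayv,I)$. The target $\cD_+$ is jointly Gaussian. Its input covariance is $I+a^2vv\T$, its regression vector is $w=av/(1+a^2)$, and its noise is independent of $x$ with variance at most $1$. Note that $\epsilon/(8\sqrt\Lambda)\le\|w\|/4$. A \emph{null} sample has independent standard Gaussian $x$ and $y$.

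Call class $j$ \emph{revealed} if $\nu_j>t$ or $\alpha N_j<K$, and \emph{hidden} otherwise. A revealed class will have $\lceil\alpha N_j\rceil$ target batches, and its other batches will be null. Since $F(t)\le d$, $\rho\le2$ and $t^2\le d$, the number of target samples in revealed classes is at most
\begin{equation}\label{eq:revealed}
\epsilon^{-2}(4d/t+JKt)\le2K^2d/(t\epsilon^2).
\end{equation}
Call a hidden class \emph{masked} if $\nu_j<1/\alpha$, $\theta_j<1$ and $\beta N_j\ge K$. If only the last condition fails, then $\alpha\nu_j<\beta t$, and so $\alpha^2N_j\nu_j^2\le Kd$. Put $\theta'_j=\theta_j$ for masked classes and $\theta'_j=1$ otherwise. Then $F^+(t)\le d$ gives
\begin{equation}\label{eq:hidden}
\sum_{j\text{ hidden}}\theta'_j\,\alpha^2N_j\nu_j^2\le2K^2d .
\end{equation}

Let $\bar t=\max\{t,\Lambda\}$, $q=\lceil d/(t\bar t)\rceil$ and $n'=\lceil K^3\bar t/\epsilon^2\rceil$. The data of the testing problem are the hidden classes and $q$ \emph{auxiliary} batches of size $2n'$. Under both hypotheses, all outputs are independent standard Gaussians conditioned on $y^2\le K$. The conditioning event holds w.h.p.

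Under $\mathsf P_0$, all inputs are independent standard Gaussians. Under $\mathsf P_1$ this is true of their components orthogonal to $v$. For a batch of size $n$ with output vector $y$, let $\xi\in\reals^n$ hold the components along $v$. Put
\[
u=Ka^2n\ge a^2\|y\|^2,\qquad\pi=\tfrac12\cN(ay,I)+\tfrac12\cN(-ay,I),\qquad p_0=1-4\alpha-\beta/2\ge\tfrac12 .
\]
Independently for each batch, $\xi$ has the following law:
\[
\begin{array}{ll}
\pi&\text{(auxiliary),}\\[3pt]
4\alpha\pi+(1-4\alpha)\,\cN(0,I)&\text{(hidden, not masked),}\\[3pt]
4\alpha\pi+\frac\beta2\,\cN\big(0,\,I+\frac{8\alpha}\beta(uI-a^2yy\T)\big)+p_0\,\cN\big(0,\,(1-\frac{4\alpha u}{p_0})I\big)&\text{(masked).}
\end{array}
\]
In the last line, the middle component describes a corrupted batch. The final component is well defined, because $\alpha u\le K/\Lambda$. It describes an honest batch with input covariance at most $I$. In a masked class the odd moments of $\xi$ vanish, and
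\begin{equation}\label{eq:cancel}
\E[\xi\xi\T\mid y]-I=4\alpha a^2yy\T+4\alpha(uI-a^2yy\T)-4\alpha uI=0 .
\end{equation}
By the Chernoff bound, w.h.p.\ each hidden class has at least $\alpha N_j$ batches from $\cD_+$ and at most $\beta N_j$ corrupted batches.

\subsection{The low-degree bound}

Fix the outputs. They have the same law under both hypotheses, so by Cauchy--Schwarz a bound that is uniform in the outputs is enough. Let $h_{\mathbf i}$ be the orthonormal multivariate Hermite polynomials. For a random vector $\xi$, define the series
\[
\phi(\omega)=\sum_{\mathbf i}\big(\E h_{\mathbf i}(\xi)\big)^2\omega^{|\mathbf i|}.
\]
Let $\phi_b$ be the series of batch $b$. The series for all batches together is $\Phi=\prod_b\phi_b=\sum_r\Phi_r\omega^r$.

Stack all inputs in a matrix $X$, and now write $\xi=Xv$. Averaging a polynomial $f$ of degree at most $D$ over the components orthogonal to $v$ leaves a polynomial of degree at most $D$ in $\xi$. Hence
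\[
\E_{\mathsf P_1}f=\E_{\mathsf P_0}\Big[f\cdot\E_v\sum_{|\mathbf i|\le D}\big(\E_{\mathsf P_1}h_{\mathbf i}(\xi)\big)\,h_{\mathbf i}(Xv)\Big].
\]
Under $\mathsf P_0$ we have $\E[h_{\mathbf i}(Xv)h_{\mathbf i'}(Xv')]=\mathbf 1\{\mathbf i=\mathbf i'\}(v\cdot v')^{|\mathbf i|}$. With $v'$ an independent copy of $v$, Cauchy--Schwarz and the moment bound for Rademacher sums give
\begin{equation}\label{eq:adv}
\mathrm{Adv}_D^2\le\sum_{r\le D}\Phi_r\,\E(v\cdot v')^r\le1+\sum_{1\le r\le D}\Phi_r\,(r/d)^{r/2}.
\end{equation}
Take $D=\lambda q$. We claim that
\begin{equation}\label{eq:Phi}
\Phi(\omega)\le\exp(d\omega^2/K^2)\qquad\text{for }0\le\omega\le K\sqrt{D/d}.
\end{equation}
The coefficients of $\Phi$ are nonnegative, so $\Phi_r\le\Phi(\omega)\omega^{-r}$. Taking $\omega=K\sqrt{r/d}$ then bounds term $r$ of~\eqref{eq:adv} by $(e/K)^r$, which proves part~1.

To prove~\eqref{eq:Phi} we use two standard series. The series of $\pi$ is $\cosh(a^2\|y\|^2\omega)$. If $u\omega\le1$, its terms of degree at least two sum to at most $(u\omega)^2$, and those of degree at least four to at most $(u\omega)^4$. The series of $\cN(0,I+A)$ on $\reals^n$ is $\det(I-\omega^2A^2)^{-1/2}$, whose coefficient of $\omega^{2i}$ is at most $(n\|A\|^2)^i$. If $n\|A\|^2\omega^2\le1/2$, its terms of degree at least four therefore sum to at most $2(n\|A\|^2\omega^2)^2$.

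\emph{Hidden classes.} Here $u=K\nu_j/\Lambda$. Since $q\le2d/t^2$, we have $\omega\le K\sqrt{2\lambda}/t$, and so $u\omega\le\nu_j/(Kt)\le1$. If the class is not masked, then $\phi_b-1\le16(\alpha u\omega)^2$.

If it is masked, then $n_j\alpha u\omega/\beta\le\sqrt{\theta_j}/K$, so the bound for Gaussian components applies. By~\eqref{eq:cancel}, $\phi_b-1$ has only terms of degree at least four. Hermite moments are linear in the law. The triangle inequality in the weighted $\ell_2$ norm, together with $\beta\le\alpha$, gives
\[
\sqrt{\phi_b-1}\le4\alpha(u\omega)^2+\frac\beta2\sqrt2\,n_j\Big(\frac{8\alpha u\omega}\beta\Big)^2+\sqrt2\,n_j(8\alpha u\omega)^2
=O\Big(\frac{n_j(\alpha u\omega)^2}\beta\Big)\le\sqrt{\theta_j}\,\alpha u\omega .
\]
By~\eqref{eq:hidden}, the hidden classes contribute at most $32K^4d\omega^2/\Lambda^2$ to $\log\Phi$.

\emph{Auxiliary batches.} Here $u\le4K^4\bar t/\Lambda$. Also $q\bar t^2\le d\bar t/t+\bar t^2\le2\Lambda d$, because $\Lambda\le d$. So $qu^2\le32d/(\lambda K^3)$, and $(u\omega)^2\le32/K\le1$. These batches contribute at most $qu^2\omega^2\le32d\omega^2/K^3$ to $\log\Phi$. Adding the two contributions proves~\eqref{eq:Phi}.

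\subsection{From estimation to testing}

For each vector of $q$ signs, multiply the outputs of each auxiliary batch by its sign. The first halves of these batches contain $qn'\ge K^3d/(t\epsilon^2)$ samples. By~\eqref{eq:revealed}, this is enough to fill the target batches of the revealed classes. Fill their other batches with null samples. Run the algorithm on these classes and the hidden ones, enforcing its bounds on time and list size. For each nonzero $\hat w$ in its list, compute
\[
Z=\frac{\sum y\,(x\cdot\hat w)}{\|\hat w\|\,(\sum y^2)^{1/2}},
\]
where the sums run over the second halves of the auxiliary batches, with the modified outputs. Declare $\mathsf P_1$ if some $Z$ exceeds $K\sqrt q$.

Under $\mathsf P_0$ each $Z$ is standard Gaussian. The error probability is at most $2^qe^Ke^{-K^2q/2}\le\delta$.

Under $\mathsf P_1$, one choice of signs turns all auxiliary samples into samples of $\cD_+$. Up to events that fail with the small probabilities noted above, the algorithm then receives a valid instance. So it lists some $\hat w$ with $\|\hat w-w\|\le\|w\|/4$, and hence $\hat w\cdot v\ge\|\hat w\|/2$. W.h.p.\ $\sum y^2\ge qn'/2$. The corresponding $Z$ is then Gaussian with variance $1$ and mean at least
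\[
\tfrac a2\sqrt{qn'/2}\ge\sqrt{K^3q/8}\ge2K\sqrt q .
\]
The total error probability is at most $2\delta$. This proves part~2.

\subsection{The unconditional bound}

Let $\beta=0$ and $t=1$, so that no class is masked. Omit the auxiliary batches and draw the revealed target batches directly from $\cD_+$, again conditioning on $y^2\le K$. We bound the KL divergence of the data, given $v$, from null data.

By~\eqref{eq:revealed}, the revealed batches contribute $\frac12a^2\sum y^2\le K^3d/\Lambda$. A hidden batch contributes at most its $\chi^2$-divergence, which is $\phi_b(1)-1\le16\alpha^2u^2$. By~\eqref{eq:hidden}, the mutual information between $v$ and the data is therefore at most $d/K$.

If one vector approximates the regression vectors of both $v$ and $v'$ within $\|w\|/4$, then $v$ and $v'$ differ in at most $d/16$ coordinates. By Hoeffding's inequality, a fixed list of $e^K$ vectors succeeds for at most a fraction $e^{K-d/3}\le e^{-d/4}$ of all $v$. Fano's inequality bounds the success probability of any algorithm by $(d/K+1)/(d/4)\le8/K$. An accurate algorithm would succeed with probability at least $1-2\delta\ge1/2$, a contradiction. \qed

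\section{Proof of Corollary~\ref{cor:power}}

Replacing $\epsilon$ by $\epsilon/K^{O(1)}$ changes each expression by a logarithmic factor, so it is enough to evaluate $F$ and $F^+$.

\emph{Part 1.} Let $N\ge4\rho^{\gamma-1}d/(\alpha\epsilon^{2\gamma})$. Since $d\ge\rho$ and $\gamma\le2$, we have $\epsilon^2(\alpha N)^{1/\gamma}\ge2\max\{\rho,\sqrt d\}$. So for every relevant $t$ there is a class with $t<\nu_j\le2t$. Its contribution to $F(t)$ is at least
\[
\frac t\rho\cdot\alpha N\Big(\frac{\epsilon^2}{2t}\Big)^{\gamma}t\ge\frac{\alpha N\epsilon^{2\gamma}}{4\rho^{\gamma-1}}\ge d .
\]
Conversely, for $\beta=0$, summing geometric series gives $F^+(1)=O_\gamma(\alpha N\epsilon^{2\gamma}\log(1/\epsilon))$. The last statement of Theorem~\ref{thm:lower} applies when this is at most $d$.

\emph{Part 2.} If $N\ge d(2/(\alpha\epsilon^2))^\gamma$, the class with $1/\alpha<\nu_j\le2/\alpha$ exists and has $N_j\ge d$. It contributes at least $d$ to $F(t)$ for every $t\ge\rho$.

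For the lower bound we may decrease $\beta$ so that $\beta\le\alpha$. Let $N=c'd/(\alpha\epsilon^2)^\gamma$, for a small constant $c'$ depending on $\gamma$. For $d$ as in the statement, every class has $\nu_j\le d^{1/\gamma}/\alpha\le\sqrt d$. So $F(\sqrt d)=O_\gamma(N(\alpha\epsilon^2)^\gamma)\le d/2$. The extra term in $F^+(\sqrt d)$ is at most
\[
\sum_{j:\,\nu_j<1/\alpha}\frac{N_jn_j^2}{\beta^2d}=O\Big(\frac{N}{\alpha^2\epsilon^4\beta^2d}\Big)\le\frac d2 .
\]

\emph{Part 3.} The pairs contribute at most $64N_1\alpha^4\epsilon^8/(\beta^2d)$ to $F^+(\sqrt d)$, and the other class at most $d/2$. So Theorem~\ref{thm:lower} applies whenever $N_1\le\beta^2d^2/(128\alpha^4\epsilon^8)$. \qed

\end{document}
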